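\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}[thm]{Assumption}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rl}{\underline{R}}
\newcommand{\Ru}{\overline{R}}

\begin{document}

\title{The Error Threshold and Sharper Rate Bounds\\ for Inclusively Disjunct Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inclusively disjunct matrices are pooling designs that admit fast, error-tolerant decoding in the presence of $d$ defective and $h$ inhibitory complexes of size at most $r$.
Mizunuma and Fujiwara proved that they achieve rate $\Omega_r(D^{-r-1})$, where $D=\max\{d,h\}$, if the error tolerance is a sufficiently small fraction of the number of tests.
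We extend this theorem to the largest possible range: an asymptotically positive rate is achievable if and only if this fraction is less than $\tau=\max_{0\le s\le1}s^r((1-s)^d+(1-s)^h-1)$.
At the fraction $(1-\varepsilon)\tau$, we determine the optimal asymptotic rate up to a factor $O(r\log(2rD/\varepsilon))$ with an absolute implied constant, whereas the earlier bounds differ by a factor superexponential in $r$.
For $d=h\ge r$, the rate is $\varepsilon^2(\ln2)^r/(r^2D^{r+1})$ up to a factor $O(\log(2D/\varepsilon))$.
The key tool is an embedding of disjunct matrices into spherical codes.
Assuming a recently announced tensor contraction theorem, we also attain our lower bound in deterministic linear time for fixed parameters.
\end{abstract}

\section{Introduction}
Group testing locates a few \emph{defectives} in a large population by examining pools of items.
The subject began with blood screening~\cite{Dor43} and is now a standard tool in molecular biology~\cite{DH06}.
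We consider its \emph{nonadaptive} form, where $t$ pools of $n$ items are specified at once by a $t\times n$ binary matrix.
The classical designs of this kind are \emph{disjunct matrices}~\cite{KS64}.
Their efficiency is measured by the \emph{rate} $\frac{\log_2n}{t}$, and their robustness by the number of wrong outcomes they can correct.

Two phenomena complicate biological applications.
A positive outcome may require a whole set of items, called a \emph{complex}~\cite{Tor99}, and it may be cancelled by an \emph{inhibitor} in the same pool~\cite{FKKM97}.
Chang, Chen, and Fu~\cite{CCF10} showed that both can be handled by a simple counting decoder if the disjunct matrix is also \emph{inclusive}.
Matrices with both properties are called \emph{inclusively disjunct}.

Mizunuma and Fujiwara~\cite{MF26} recently proved that such matrices have asymptotically positive rates for every complex size.
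If the complex size is regarded as a constant, their lower bound is within a logarithmic factor of the upper bound inherited from conventional disjunct matrices.
However, their theorem covers only sufficiently small error fractions, and the constants in the two bounds differ by a factor superexponential in the complex size.
It thus remained unclear how many errors these designs can tolerate and how many extra tests inclusiveness costs.

In this work, we extend their lower bound to all error fractions below an explicit threshold and prove that the rate vanishes from that threshold on.
Our main technical contribution is an upper bound that uses inclusiveness directly.
It matches the lower bound up to the complex size times a logarithm, and up to the logarithm alone when the numbers of defectives and inhibitors are comparable and at least the complex size.
We do not remove this logarithm.
We do show that, with equally many defectives and inhibitors, it can be removed unless spherical codes beat their classical lower bound by an unbounded factor.
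Finally, assuming a tensor contraction theorem quoted in~\cite{YZ26}, we obtain for fixed parameters the linear-time construction asked for in~\cite{MF26}.

Section~\ref{sec:def} gives definitions and earlier results.
Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, Section~\ref{sec:derand} treats derandomization, and Section~\ref{sec:conc} lists open problems.

\section{Inclusively disjunct matrices}
\label{sec:def}
We adopt the notation of~\cite{MF26}.
Let $T$ be a $t\times n$ binary matrix, and let $C_j\subseteq[t]=\{1,\dots,t\}$ be the support of its $j$th column.
For disjoint $A,B\subseteq[n]$, put $C_B\coloneqq\bigcap_{j\in B}C_j$, with $C_\emptyset=[t]$, and
\begin{equation*}
Z(A,B)\coloneqq\Bigl|C_B\setminus\bigcup_{j\in A}C_j\Bigr|,\quad
Y(A,B)\coloneqq|C_B|-Z(A,B).
\end{equation*}
Throughout, $d,r,x\ge1$ and $h\ge0$ are integers.
The matrix is \emph{$(d,r;z]$-disjunct} if $Z(A,B)\ge z$ whenever $|A|=d$ and $|B|=r$.
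It is \emph{$(h,r;y]$-inclusive} if $Y(A,B)\le y$ whenever $|A|=h$ and $|B|=r$.
It is \emph{$(d,h,r;x]$-inclusively disjunct} if both hold for some integers $y\ge0$ and $z\ge y+x$.
Such a matrix handles $d$ defectives, $h$ inhibitors, complexes of size at most $r$, and $\lfloor\frac{x-1}{2}\rfloor$ errors~\cite{CCF10}.

Let $R(t,d,h,r;x]$ be the largest rate of such a matrix with $t$ rows; it is nonincreasing in $x$.
For fixed $d$, $h$, $r$, and a real $\xi\ge0$, define
\begin{equation*}
\Rl(\xi)\coloneqq\liminf_{t\to\infty}R(t,d,h,r;\lfloor\xi t\rfloor+1],
\end{equation*}
and let $\Ru(\xi)$ be the corresponding upper limit.
Thus $\xi=0$ is the error-free case.
We write
\begin{equation*}
D\coloneqq\max\{d,h\},\qquad m\coloneqq\min\{d,h\}.
\end{equation*}
The best previous lower bound for general $r$ is the following.

\begin{thm}[{\cite[Th.~3.1]{MF26}}]
\label{thm:MF}
There are $c_0,c>0$ depending only on $r$ such that $R(t,d,h,r;x]\ge(c+o(1))D^{-r-1}$ as $t\to\infty$, provided that $x\le c_0D^{-r}t$.
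\end{thm}

The constants given in~\cite{MF26} satisfy
\begin{equation}
\label{eq:MFconst}
c_0=O\Bigl(\frac{(\ln2)^r}{r2^r}\Bigr),\qquad c=O\Bigl(\frac{(\ln2)^r}{r^32^r}\Bigr).
\end{equation}
The known upper bound uses only the fact that a $(d,h,r;x]$-inclusively disjunct matrix is $(d+h,r;x]$-disjunct~\cite[Lem.~5.1]{CCF10}.
With the estimate for disjunct matrices recorded in~\cite[Eq.~(17)]{DVPS14}, it gives
\begin{equation*}
\Ru(\xi)\le(1+o(1))\frac{(r+1)^{r+1}}{2e^{r-1}}\cdot\frac{\log_2(d+h)}{(d+h)^{r+1}}
\end{equation*}
for fixed $r$ as $d+h\to\infty$.
This bound does not depend on $\xi$, and its constant grows superexponentially in $r$, while $c$ decays exponentially.
What is the true range of $\xi$, and how does the rate depend on $\xi$ and $r$?
The next two sections address these questions.

\section{Asymptotic lower bound and construction}
\label{sec:lower}
In this section, we extend Theorem~\ref{thm:MF}.
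Define
\begin{gather*}
g(s)\coloneqq(1-s)^d+(1-s)^h-1,\qquad\phi(s)\coloneqq s^rg(s),\\
\tau\coloneqq\max_{0\le s\le1}\phi(s),
\end{gather*}
with the convention $0^0=1$.
Fix a maximizer $p$.
Since $\phi(0)=0$, $\phi(1)\le0$, and $\phi(s)>0$ for small $s>0$, we have $\tau>0$ and $0<p<1$.
Put $\mu\coloneqq p^r(1-p)^D$, $\Delta\coloneqq\tau-\xi$, and
\begin{equation*}
W\coloneqq\begin{cases}(D+r)\mu&\text{if }h\le d,\\
\bigl(\sqrt{(D+r)\mu}+\sqrt{2rp^r}\bigr)^2&\text{if }h>d.\end{cases}
\end{equation*}
Note that $\mu-\tau=p^r(1-(1-p)^m)\ge0$.

\begin{thm}
\label{thm:lower}
For all $d,r\ge1$, $h\ge0$, and $0\le\xi<\tau$,
\begin{equation*}
\Rl(\xi)\ge\frac{(\tau-\xi)^2}{6W}.
\end{equation*}
\end{thm}

As in~\cite{MF26}, we use a matrix with independent entries.
We differ in not replacing $(d,h)$ by $(D,D)$, and in controlling $|C_B|$ separately when $h>d$.
We need the Chernoff bounds in the following form (see, e.g.,~\cite[Lem.~3.3]{MF26}).

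\begin{lem}
\label{lem:chernoff}
If $X$ is binomial with mean $\nu>0$, and $a>0$, then $\Pr[X\le\nu-a]\le e^{-a^2/(2\nu)}$ and $\Pr[X\ge\nu+a]\le e^{-a^2/(2\nu+a)}$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Set $\rho\coloneqq\Delta^2/(6W)$, $n\coloneqq2^{\lceil\rho t\rceil}$, and
\begin{equation*}
a\coloneqq\frac{\Delta}{2}\sqrt{\frac{(D+r)\mu}{W}},\qquad a'\coloneqq\frac{\Delta}{2}-a.
\end{equation*}
Then $a'=0$ if $h\le d$, and $a'=\frac{\Delta}{2}\sqrt{2rp^r/W}$ otherwise.
Let the entries of a $t\times n$ matrix be $1$ independently with probability $p$.
A \emph{violation} is an ordered list of distinct columns, consisting of an $r$-set $B$ followed by a set $A$, of one of three kinds:
\begin{enumerate}
\item $|A|=D$ and $Z(A,B)\le(\mu-a)t$;
\item $|A|=m$ and $Y(A,B)\ge(\mu-\tau+a)t$;
\item $h>d$, $A=\emptyset$, and $\bigl||C_B|-p^rt\bigr|\ge a't$.
\end{enumerate}
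The three counts are binomial with means $\mu t$, $(\mu-\tau)t$, and $p^rt$; the second kind is impossible if $m=0$.
We have $a,a'\le\tau\le p^r$.
By Lemma~\ref{lem:chernoff}, the expected number of violations is at most
\begin{equation}
\label{eq:union}
2n^{D+r}e^{-a^2t/(2\mu)}+2n^re^{-a'^2t/(3p^r)},
\end{equation}
where the second term is present only if $h>d$.
Now $a^2/(2\mu)=\frac34(D+r)\rho$ and, if $h>d$, $a'^2/(3p^r)=r\rho$.
Since $\ln2<\frac34$, \eqref{eq:union} tends to zero exponentially in $t$.

Take a matrix without violations.
Let $z$ be the minimum of $Z(A,B)$ over $|A|=d$ and $y$ the maximum of $Y(A,B)$ over $|A|=h$, in both cases with $|B|=r$.
If $h\le d$, then $z-y>(\tau-2a)t=\xi t$.
If $h>d$, the identity $Z+Y=|C_B|$ gives
\begin{align*}
z&>(p^r-a'-\mu+\tau-a)t,\\
y&<(p^r+a'-\mu+a)t,
\end{align*}
so that $z-y>(\tau-2a-2a')t=\xi t$.
In both cases, $z-y\ge\lfloor\xi t\rfloor+1$.
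\end{IEEEproof}

No columns are deleted, so sampling the entries is already a Monte Carlo construction with exponentially small failure probability.

\section{Asymptotic upper bound}
\label{sec:upper}
We now prove a converse to Theorem~\ref{thm:lower}.
Implied constants in statements about $\Rl$ and $\Ru$ are absolute unless a subscript indicates otherwise.

\begin{thm}
\label{thm:upper}
There is an absolute constant $c_1$ with the following property.
Suppose that $h\ge1$ or $r\le d$.
Then $\Ru(\xi)=0$ for $\xi\ge\tau$, and for $0\le\xi<\tau$,
\begin{equation*}
\Ru(\xi)\le c_1\frac{p(\tau-\xi)^2}{\mu}\log_2\frac{\mu}{p(\tau-\xi)}.
\end{equation*}
\end{thm}

In the excluded case, $h=0$ and $r>d$.
Complementing the matrix then interchanges $d$ and $r$ and preserves $\tau$ and the rate, so that case reduces to one that is covered.
The two theorems combine as follows.

\begin{cor}
\label{cor:main}
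For all $d,r\ge1$ and $h\ge0$, we have $\Rl(\xi)>0$ if $\xi<\tau$ and $\Ru(\xi)=0$ otherwise.
Let $\xi=(1-\varepsilon)\tau$ with $0<\varepsilon\le1$.
\begin{enumerate}
\item The bounds in Theorems~\ref{thm:lower} and~\ref{thm:upper}, applied after complementing if necessary, differ by a factor $O(r\log(2rD/\varepsilon))$.
\item We have $\Rl(\xi)=\Omega_r(\varepsilon^2D^{-r-1})$ and $\Ru(\xi)=O_r(\varepsilon^2D^{-r-1}\log(2D/\varepsilon))$.
\item Suppose that $r\le D\le Km$, and let $p_0$ be the root of $g$ in $(0,1)$. Then $\tau=\Theta_K(p_0^r/r)$ and
\begin{align*}
\Rl(\xi)&=\Omega_K\Bigl(\frac{\varepsilon^2p_0^r}{r^2D}\Bigr),\\
\Ru(\xi)&=O_K\Bigl(\frac{\varepsilon^2p_0^r}{r^2D}\log\frac{2D}{\varepsilon}\Bigr).
\end{align*}
If $d=h\ge r$, then $p_0^r=\Theta((\ln2)^r/D^r)$.
\end{enumerate}
\end{cor}

Part~2 with $\varepsilon=\frac12$ contains Theorem~\ref{thm:MF}, because $\tau=\Theta_r(D^{-r})$.
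For $d=h\ge r$, part~3 improves the two constants in~\eqref{eq:MFconst} by factors $\Omega(2^r)$ and $\Omega(r2^r)$.
These two factors could also be recovered by tightening the estimates in~\cite{MF26}, and the new point for $d=h$ is the converse.
For $d\ne h$, the change of density matters as well.
For example, if $r\le D=2m$, then $p_0=1-(\frac{\sqrt5-1}{2})^{2/D}$, and both constants gain a further factor $\Omega(1.38^r)$.

The corollary also shows that inclusiveness is expensive for large complexes.
Let $d=h\ge r$.
Theorem~\ref{thm:lower}, applied to the parameters $(2D,0,r)$, gives conventional $(d+h,r;1]$-disjunct matrices of rate at least $\frac{1}{18D}(\frac{r}{3eD})^r$.
Since $3e\ln2<6$, this exceeds $\Ru(0)$ by a factor $\Omega((r/6)^r/\log(2D))$.
In particular, Theorem~\ref{thm:upper} cannot be derived from $(d+h,r;x]$-disjunctness alone.

To prove the theorem, we use two classical bounds.
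Let $M(N,s)$ be the largest number of unit vectors in $\R^N$ with pairwise inner products at most $s$, and put
\begin{align*}
S(s)&\coloneqq\limsup_{N\to\infty}N^{-1}\log_2M(N,s),\\
Q(s)&\coloneqq s^2\log_2(2+1/s).
\end{align*}
The function $Q$ is increasing, and $Q(Ks)\le K^2Q(s)$ for $K\ge1$.

\begin{lem}
\label{lem:known}
For an absolute constant $c_2$, the following hold.
\begin{enumerate}
\item (\cite{DR82,Fur96}) For fixed $k\ge1$, a $(k,1;1]$-disjunct matrix with $N$ rows has at most $2^{(c_2Q(1/k)+o(1))N}$ columns as $N\to\infty$.
\item (\cite{KL78}) $S(s)\le c_2Q(s)$ for $0<s\le\frac12$.
\end{enumerate}
\end{lem}

Part~2 follows from the Kabatiansky--Levenshtein bound $S(s)\le(1+\omega)\log_2(1+\omega)-\omega\log_2\omega$, in which $\omega=\frac12((1-s^2)^{-1/2}-1)=\Theta(s^2)$.

The next lemma is the heart of the proof.
We solve a fractional covering problem for each column and take the square roots of its dual weights as coordinates.
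Geometric means of such weights also appear in the quantum adversary method~\cite{SS06}.

\begin{lem}
\label{lem:embed}
Let $k\ge1$ be an integer, $0\le q\le\frac1{k+1}$, and
\begin{equation*}
\alpha\coloneqq kq^2(1-q)^{k-1},\quad\beta\coloneqq(1-(k+1)q)(1-q)^{k-1}.
\end{equation*}
Let $z>0$ and $0<s<1$.
Let $(F_b)_{b\in J}$ be subsets of an $N$-set $U$, each having at least $z$ points outside the union of any $k$ or fewer of the others.
If
\begin{equation*}
\alpha N+\beta|F_b|-z\le kzs\qquad\text{for all }b\in J,
\end{equation*}
then $|J|\le M(N,s)+N+1$.
\end{lem}

\begin{IEEEproof}
Assume $|J|\ge2$ and fix $b\in J$.
Let $f$ minimize $\sum_{i\in F_b}(1-f_i)^k$ over the convex hull of the indicator vectors of the sets $F_a$ with $a\ne b$, and let $\Phi_b$ be the minimum.
If $k$ sets are drawn independently from a distribution with mean vector $f$, then $\Phi_b$ is the expected number of points of $F_b$ that they all miss.
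Hence $\Phi_b\ge z$.

Define $u_b\in\R^U$ by $u_b(i)\coloneqq(1-f_i)^{(k-1)/2}$ on $F_b$ and $u_b(i)\coloneqq0$ elsewhere.
Put $\pi_b\coloneqq\sum_if_iu_b(i)^2$, so that $\|u_b\|^2=\pi_b+\Phi_b$.
The objective has partial derivatives $-ku_b(i)^2$ at $f$, and it does not decrease in the direction of any other $F_a$.
Therefore $\sum_{i\in F_a}u_b(i)^2\le\pi_b$ for all $a\ne b$.
Doing this for every index, we obtain
\begin{equation*}
\langle u_a,u_b\rangle\le\sum_{i\in F_a\cap F_b}\frac{u_a(i)^2+u_b(i)^2}{2}\le\frac{\pi_a+\pi_b}{2}
\end{equation*}
for $a\ne b$.

Let $\psi(w)\coloneqq w(1-w)^{(k-1)/2}$, and define
\begin{align*}
v_b&\coloneqq u_b-\psi(q)(1,\dots,1),\\
\kappa_b&\coloneqq\pi_b-2\psi(q)\sum_iu_b(i)+\psi(q)^2N.
\end{align*}
Expanding the inner products gives, for $a\ne b$,
\begin{equation}
\label{eq:gram}
\langle v_a,v_b\rangle\le\frac{\kappa_a+\kappa_b}{2},\qquad\|v_b\|^2=\kappa_b+\Phi_b.
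\end{equation}
Moreover, $k\kappa_b+\Phi_b=\alpha N+\sum_{i\in F_b}G(f_i)$, where
\begin{equation*}
G(w)\coloneqq kw(1-w)^{k-1}+(1-w)^k-2k\psi(q)(1-w)^{\frac{k-1}{2}}.
\end{equation*}

We claim that $G\le\beta$ on $[0,1]$.
If $k=1$, then $G=1-2q=\beta$ identically.
If $k\ge2$, then on $[0,1)$,
\begin{equation*}
G'(w)=k(k-1)(1-w)^{\frac{k-3}{2}}(\psi(q)-\psi(w)).
\end{equation*}
The function $\psi$ increases up to $\frac2{k+1}>q$ and then decreases.
So $G$ increases up to $q$, then decreases, and finally may increase again.
Its maximum is thus $\max\{G(q),G(1)\}=\max\{\beta,0\}=\beta$, as claimed.

It follows that $k\kappa_b\le\alpha N+\beta|F_b|-z$, and so $\kappa_b\le zs$.
By~\eqref{eq:gram}, the vectors with $\kappa_b<0$ have pairwise negative inner products, so there are at most $N+1$ of them.
The others have squared norms at least $z$ and pairwise inner products at most $zs$.
Normalizing shows that there are at most $M(N,s)$ of these.
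\end{IEEEproof}

We will reduce general $r$ to this lemma by fixing some columns and retaining the rows where they show a prescribed pattern, in the spirit of the recursive bounds for disjunct matrices~\cite{Eng96}.
To make the relevant counts concentrate, we use a variant of the pinning lemma~\cite{Mon08,RT12}.

\begin{lem}
\label{lem:pin}
Every set of $n\ge1$ vectors in $\{0,1\}^t$ has a subset of size at least $n2^{-\sqrt t}$ whose uniformly random element $X$ satisfies $\sum_{i,j}|\Cov(X_i,X_j)|\le t^{7/4}$.
\end{lem}

\begin{IEEEproof}
Choose a nonempty subset $\mathcal G$ maximizing the potential $\|\E X\|^2+\sqrt t\log_2|\mathcal G|$, where $X$ is uniform on $\mathcal G$.
Since $0\le\|\E X\|^2\le t$, comparison with the whole set gives the size bound.
If $X_j$ is not constant, split $\mathcal G$ according to $X_j$ and average the potentials of the two parts with weights proportional to their sizes.
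The first term increases by $\sum_i\Cov(X_i,X_j)^2/\Var X_j$.
The second decreases by $\sqrt t$ times the entropy of the bit $X_j$.
By maximality, $\sum_i\Cov(X_i,X_j)^2\le\sqrt t$, which also holds for constant $X_j$.
The Cauchy--Schwarz inequality gives $\sum_i|\Cov(X_i,X_j)|\le t^{3/4}$ for each $j$.
\end{IEEEproof}

We next choose the parameters of Lemma~\ref{lem:embed}.
For $0<s<\frac1{4D}$, we have $g(s)\ge1-2Ds>\frac12$ and $-sg'(s)\le2Ds<\frac12$, so that $\phi'(s)>0$.
Also, $\phi'(p)=0$ gives
\begin{equation}
\label{eq:stat}
r(1-p)^D\ge rg(p)=-pg'(p)\ge pD(1-p)^{D-1}.
\end{equation}
Hence, for all parameters,
\begin{equation}
\label{eq:prange}
\frac1{4D}\le p\le\frac{r}{D+r},\qquad\frac{\mu}{4r}\le\tau\le\mu.
\end{equation}
Now assume that $h\ge1$ or $r\le d$.
Then $p\le\frac12$, by $0<g(p)\le1-2p$ in the first case and by~\eqref{eq:prange} in the second.
Set
\begin{equation*}
k\coloneqq\min\{\lceil D/2\rceil,\lfloor1/p\rfloor-1\}\ge1.
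\end{equation*}
Since $\lfloor1/p\rfloor-1\ge\frac1{3p}$, we have
\begin{equation}
\label{eq:k}
(k+1)p\le1,\qquad kp\ge\tfrac18,\qquad(1-p)^k\ge e^{-1}.
\end{equation}
Let $\alpha$ and $\beta$ be as in Lemma~\ref{lem:embed} with $q=p$.
Then $\beta\ge0$ and $k\alpha\ge\frac1{64e}>\frac1{200}$.
Define
\begin{align*}
\vartheta(s)&\coloneqq s^{r-1}(1-s)^{D-k},\\
\Psi(s)&\coloneqq\vartheta(s)(\alpha+\beta s)-s^r(1-(1-s)^m).
\end{align*}
The last lemma allows us to treat rows of arbitrary densities.

\begin{lem}
\label{lem:tangent}
For $s\in[0,1]$ and $\eta\coloneqq\vartheta(s)/\vartheta(p)$, we have $\Psi(s)\le\tau(2\sqrt\eta-\eta)$.
\end{lem}

\begin{IEEEproof}
By continuity, assume $0<s<1$.
Write $\Psi=\vartheta H$, where
\begin{equation*}
H(s)\coloneqq\alpha+\beta s-s^2L(s),\quad L(s)\coloneqq\sum_{j=0}^{m-1}(1-s)^{j-D+k}.
\end{equation*}
Integer powers of $1-s$ are convex on $[0,1)$, and $L'(0)=m(D-k-\frac{m-1}{2})\ge0$ because $k\le\lceil D/2\rceil$.
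Thus $L$ is nonnegative, convex, and nondecreasing.
Hence $s^2L(s)$ is convex and $H$ is concave.

The line $\alpha+\beta s$ is tangent to $s(1-s)^k$ at $p$, and
\begin{equation*}
\Psi(s)-\phi(s)=\vartheta(s)\bigl(\alpha+\beta s-s(1-s)^k\bigr).
\end{equation*}
Therefore $\Psi(p)=\tau$ and $\Psi'(p)=0$.
With $\gamma\coloneqq\vartheta'(p)/\vartheta(p)$, this means $H(p)=\tau/\vartheta(p)>0$ and $H'(p)=-\gamma H(p)$.
Concavity of $\ln\vartheta$ gives $\ln\eta\le\gamma(s-p)$, and concavity of $H$ then gives
\begin{equation*}
H(s)\le H(p)(1-\gamma(s-p))\le H(p)(1-\ln\eta).
\end{equation*}
So $\Psi(s)\le\tau\eta(1-\ln\eta)$.
Finally, use $-\ln\eta\le2(\eta^{-1/2}-1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
If $\xi<\tau$, then $\mu/(p\Delta)\ge2$, so the asserted bound is positive.
We may therefore assume that $\rho\coloneqq\Ru(\xi)>0$.
Take a sequence of $t\times n$ $(d,h,r;x]$-inclusively disjunct matrices with $t\to\infty$, $x=\lfloor\xi t\rfloor+1$, and rates tending to $\rho$.
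For large $t$, disjunctness forces their columns to be distinct.
After deleting columns, we may assume that they satisfy the covariance bound of Lemma~\ref{lem:pin}; the limit $\rho$ is unchanged.
Let $p_i$ be the fraction of ones in row $i$.
Passing to a subsequence, assume that the averages over $i\in[t]$ of
\begin{equation*}
\vartheta(p_i),\qquad p_i\vartheta(p_i),\qquad p_i^r(1-(1-p_i)^m)
\end{equation*}
converge to $\theta$, $w$, and $y_0$, respectively.

We first extract a family of sets.
Draw columns independently and uniformly: $r-1$ forming $B_0$, $D-k$ forming $A_0$, $m$ forming $A_1$, and one more column $b$.
They are distinct with probability $1-o(1)$.
Put
\begin{equation*}
U\coloneqq C_{B_0}\setminus\bigcup_{a\in A_0}C_a,\quad F_b\coloneqq U\cap C_b,\quad B\coloneqq B_0\cup\{b\}.
\end{equation*}
We claim that, with probability $1-o(1)$,
\begin{equation}
\label{eq:typical}
\begin{gathered}
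|U|=(\theta+o(1))t,\qquad|F_b|=(w+o(1))t,\\
Y(A_1,B)=(y_0+o(1))t.
\end{gathered}
\end{equation}
The expectations have these values.
Each of $|U|$, $|F_b|$, $|C_B|$, and $Z(A_1,B)$ counts the rows in which some $\ell\le D+r$ independent columns show a prescribed pattern.
The covariance of the indicators for rows $i$ and $j$ is a difference of two products of $\ell$ numbers in $[0,1]$, whose corresponding factors differ by $\Cov(X_i,X_j)$.
Its absolute value is thus at most $\ell|\Cov(X_i,X_j)|$.
So each count has variance at most $\ell t^{7/4}$, and by Chebyshev's inequality it is within $t^{0.9}$ of its mean with probability $1-o(1)$.
This proves the claim.
Fix $B_0$, $A_0$, and $A_1$ so that distinctness and~\eqref{eq:typical} hold for all $b$ in a set $J$ of at least $n/2$ columns.

For $b\in J$ and any $D$-set $A$ disjoint from $B$,
\begin{equation*}
Z(A,B)-Y(A_1,B)=Z(A_1,B)-Y(A,B)\ge x.
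\end{equation*}
Here the equality follows from $Z+Y=|C_B|$.
For the inequality, apply the definition to the first expression if $D=d$ and to the second if $D=h$.
The union of $A_0$ with at most $k$ elements of $J\setminus\{b\}$ extends to such a set $A$.
Hence each $F_b$ has at least
\begin{equation*}
z'\coloneqq x+\min_{b'\in J}Y(A_1,B_0\cup\{b'\})=(\zeta+o(1))t
\end{equation*}
points outside any $k$ others, where $\zeta\coloneqq\xi+y_0$.
As $z'\ge1$, the sets $F_b$ are distinct, which gives $\theta\ge\rho>0$.
By Lemma~\ref{lem:known},
\begin{equation}
\label{eq:crude}
\rho\le c_2\theta Q(1/k).
\end{equation}

We next bound $\rho$ in terms of $\delta\coloneqq\alpha\theta+\beta w-\zeta$.
We claim that, for every $\sigma>0$ with $\sigma\theta\ge\delta$,
\begin{equation}
\label{eq:slack}
\rho\le800^2c_2\theta Q(\sigma).
\end{equation}
If $\sigma\ge\frac1{800k}$, this follows from~\eqref{eq:crude}.
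Otherwise, $\beta\ge0$ and $k\alpha>\frac1{200}$ give
\begin{equation*}
k\zeta\ge k(\alpha-\sigma)\theta>\theta/400.
\end{equation*}
Thus $s\coloneqq400\sigma<\frac12$ satisfies $k\zeta s>\delta$.
By~\eqref{eq:typical}, Lemma~\ref{lem:embed} applies with $q=p$ and $z=z'$ for all large $t$.
It yields $\rho\le\theta S(s)\le c_2\theta Q(400\sigma)$, which proves~\eqref{eq:slack}.
In particular, $\delta>0$, since otherwise letting $\sigma\to0$ would give $\rho=0$.

It remains to bound $\delta$.
Put $\lambda\coloneqq\sqrt{\theta/\vartheta(p)}$.
The average of $\Psi(p_i)$ converges to $\alpha\theta+\beta w-y_0=\delta+\xi$.
Lemma~\ref{lem:tangent} and the concavity of the square root give
\begin{equation*}
0<\delta\le\tau\lambda(2-\lambda)-\xi.
\end{equation*}
Since $\lambda(2-\lambda)\le1$, this forces $\xi<\tau$, proving the first assertion.
It also forces $\lambda<2$ and $\delta\le\lambda(2-\lambda)\Delta\le2\lambda\Delta$.
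We may therefore take $\sigma=2\lambda\Delta/\theta$ in~\eqref{eq:slack}.
By~\eqref{eq:k}, $\mu/p\le\vartheta(p)\le e\mu/p$, and so
\begin{align*}
\theta Q(\sigma)&=\frac{4\Delta^2}{\vartheta(p)}\log_2\Bigl(2+\frac{\lambda\vartheta(p)}{2\Delta}\Bigr)\\
&\le\frac{4p\Delta^2}{\mu}\log_2\Bigl(2+\frac{e\mu}{p\Delta}\Bigr)
\le\frac{12p\Delta^2}{\mu}\log_2\frac{\mu}{p\Delta}.
\end{align*}
The last step uses $\mu/(p\Delta)\ge2$.
The theorem follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:main}]
The threshold statement is immediate from the two theorems and complementation.

For part~1, the ratio of the bounds is $6c_1\frac{pW}{\mu}\log_2\frac{\mu}{p\Delta}$.
By~\eqref{eq:prange}, $\mu/(p\Delta)\le16rD/\varepsilon$ and $p(D+r)\le r$.
This settles the case $h\le d$.
If $h>d$, then $g(p)>0$ gives $(1-p)^D>1-(1-p)^d\ge p$, so that
\begin{equation*}
pW/\mu\le2p(D+r)+4rp(1-p)^{-D}\le6r.
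\end{equation*}

For part~2, we have
\begin{equation*}
\tfrac12(4D)^{-r}\le\phi\bigl(\tfrac1{4D}\bigr)\le\tau\le\mu\le p^r\le(r/D)^r.
\end{equation*}
Hence $\Delta^2/W=\Theta_r(\varepsilon^2D^{-r-1})$, and part~1 applies.
Complementing is needed only if $D<r$, and then affects only constants depending on $r$.

For part~3, $g$ is convex and strictly decreasing, and $p<p_0$.
For $s\in[p,p_0]$, \eqref{eq:prange} gives
\begin{equation*}
(1-s)^D\ge1-(1-s)^m\ge1-e^{-1/(4K)}.
\end{equation*}
Hence $s=\Theta_K(1/D)$ and $-sg'(s)=\Theta_K(1)$ on this interval.
By~\eqref{eq:stat}, $\tau=\Theta_K(p^r/r)$.
Convexity of $g$ also gives
\begin{equation*}
\tau\ge\phi\Bigl(\frac{rp_0}{r+1}\Bigr)\ge\frac{p_0^r}{e}\cdot\frac{-p_0g'(p_0)}{r+1}.
\end{equation*}
Thus $p^r$, $\mu$, $r\tau$, and $W/D$ are all $\Theta_K(p_0^r)$, and we substitute these into the two theorems.
If $d=h\ge r$, then $p_0=1-2^{-1/D}$ lies between $\frac{\ln2}{D}(1-\frac{\ln2}{2D})$ and $\frac{\ln2}{D}$, so Bernoulli's inequality gives the last claim.
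\end{IEEEproof}

Finally, we trace the logarithm to spherical codes.
The classical lower bound is $S(s)\ge-\frac12\log_2(1-s^2)$~\cite{Sha59}, which has order $s^2$ for $s\le\frac12$.
The bound of~\cite{KL78} was recently improved~\cite{OAI26}, but to our knowledge it is open whether $S(s)=O(s^2)$.

\begin{prop}
\label{prop:barrier}
Suppose that $S(s)\le Ks^2$ for all $0<s\le\frac12$.
Then for $d=h\ge r$ and $\xi=(1-\varepsilon)\tau$ with $0<\varepsilon\le1$, both $\Rl(\xi)$ and $\Ru(\xi)$ are $\Theta_K(\varepsilon^2(\ln2)^r/(r^2D^{r+1}))$.
\end{prop}

\begin{IEEEproof}
Follow the proof of Theorem~\ref{thm:upper}, and let $z>y$ be the disjunctness and inclusiveness parameters of the matrix.
Since $d=h$, any $k$ other sets cover at most $y$ points of $F_b$ and miss at least $z$.
They therefore miss at least half of $F_b$.
Keep the sets of the most common size $f$, losing a factor of at most $t$.
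For $k\ge2$, Lemma~\ref{lem:embed} with $q=0$, $s=1/k$, and $f/2$ in place of $z$ gives $\rho\le K\theta/k^2$.
For $k=1$, we have $\rho\le\theta$.
Use these bounds instead of~\eqref{eq:crude}, and the hypothesis instead of part~2 of Lemma~\ref{lem:known}.
Then~\eqref{eq:slack} becomes $\rho=O_K(\theta\sigma^2)$, whence $\rho=O_K(p\Delta^2/\mu)$.
The estimates for part~3 of Corollary~\ref{cor:main} finish the proof.
\end{IEEEproof}

\section{Derandomization}
\label{sec:derand}
The deterministic construction in~\cite{MF26} takes time $O(tn^{D+r+1})$.
Linear time is known for conventional disjunct matrices~\cite{PR11,Bsh15}, and~\cite{MF26} leaves it open for the inclusive variant with $r\ge2$.
Here we adapt the method by which Yuan and Zhu~\cite{YZ26} construct binary linear codes: conditional expectations are evaluated by contracting tensor networks.

A \emph{Boolean tensor network} is a graph in which each vertex carries a $\{0,1\}$-valued function of the bits on its incident edges.
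Its \emph{contraction} is the number of assignments of bits to the edges for which all these functions equal $1$.
The following is stated as a theorem in~\cite[Th.~2.1]{YZ26} and attributed there to OpenAI.
Because it is very strong and we have not checked its proof, we treat it as an assumption.
The preceding sections do not depend on it.

\begin{asm}
\label{asm:tensor}
Consider a bipartite Boolean tensor network with $O(N)$ edges, degrees at most $\lceil N^{9/10}\rceil$, polynomially many vertices, a description of polynomial length, and vertex functions computable in polynomial time.
For $P=O(N)$, its contraction modulo $2^P$ can be computed deterministically in $2^{O(N/\sqrt{\log N})}$ bit operations.
\end{asm}

In this section, implied constants may depend on $d$, $h$, $r$, and $\xi$.
Time is measured on a RAM with $\Theta(\log n)$-bit words.

\begin{thm}
\label{thm:derand}
Suppose that Assumption~\ref{asm:tensor} holds, and fix $d,r\ge1$, $h\ge0$, and $0\le\xi<\tau$.
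For all large $t$, a deterministic algorithm finds in time $n^{o(1)}$ an $O(t)$-bit description of a $t\times n$ $(d,h,r;\lfloor\xi t\rfloor+1]$-inclusively disjunct matrix of rate at least $(\tau-\xi)^2/(6W)$.
Each column can then be computed in time $O(t)$, so the whole matrix is constructed in time $O(tn)$.
\end{thm}

\begin{IEEEproof}
The inequalities that make~\eqref{eq:union} vanish are strict.
We may thus increase $\rho$ slightly and decrease $a$, as well as $a'$ if it is positive, so that all three are rational.
Then $2a+2a'<\phi(p)-\xi$.
Next, replace $p$ by a nearby number $p'=j_0/2^\ell$ with $j_0$ an integer, and replace $\mu$ and $\tau$ by $p'^r(1-p')^D$ and $\phi(p')$.
The proof of Theorem~\ref{thm:lower} remains valid with these constants and $n=2^{\lceil\rho t\rceil}$, where $\rho<1$.

Let $u$ be the least number of the form $2\cdot3^i$ with $u\ge\ell t$.
The polynomial $X^u+X^{u/2}+1$ is irreducible over $\F_2$ (see the proof of~\cite[Lem.~2.2]{YZ26}) and defines a field $\F$.
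Index the columns by the elements of $\F$ of degree less than $\lceil\rho t\rceil$.
Given a polynomial $f$ over $\F$ of degree less than $D+r$, read the first $\ell t$ bits of $f(b)$ as $t$ integers of $\ell$ bits each.
Column $b$ has a $1$ wherever the integer is less than $j_0$.
If the $O(t)$ coefficient bits of $f$ are uniform, interpolation shows that the entries in any $D+r$ columns are independent and equal $1$ with probability $p'$.
Hence~\eqref{eq:union} still applies, and the expected number of violations is less than $1$ for large $t$.

Fix the coefficient bits one at a time, never increasing the conditional expectation.
To compute this expectation, it suffices to count, for each of the three kinds of violations, the pairs formed by a completion of $f$ and a violation.
Such a pair has $O(t)$ bits.
It is recognized by a constant number of multiplications of binary polynomials of degree less than $u$, together with a Boolean circuit of size $O(t)$.
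The circuit performs the additions and reductions in $\F$, tests distinctness of the indices, forms the entries, and compares a sum of $t$ bits with given thresholds.

By~\cite[Lem.~2.2]{YZ26}, each multiplication has a computation network with $O(u)$ edges and degrees $O(u^{3/4})$, whose description and vertex functions are computable in polynomial time.
As in~\cite[Sec.~2.2]{YZ26}, let each vertex check one operation, copy bits through trees of equality vertices, require acceptance at the output, and subdivide every edge.
The resulting bipartite network satisfies the conditions of Assumption~\ref{asm:tensor} with $N=t$, and its contraction is the desired count.
This count is $2^{O(t)}$, so it is obtained exactly.

After $O(t)$ contractions, which take time $2^{O(t/\sqrt{\log t})}=n^{o(1)}$, we have a polynomial $f$ without violations.
Since $u=O(\log n)$, an element of $\F$ occupies $O(1)$ words.
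Horner's rule with shift-and-add multiplication then produces each column in time $O(t)$.
\end{IEEEproof}

\section{Concluding remarks}
\label{sec:conc}
We determined the error threshold of inclusively disjunct matrices, an analogue of the Plotkin point and of the zero-rate thresholds for list decoding~\cite{RYZ22}.
For fixed $d$, $h$, and $r$, the optimal rate vanishes quadratically at this threshold, up to a logarithm.
For $d=h\ge r$, inclusiveness multiplies the number of tests by $\Omega((r/6)^r/\log(2D))$ compared with conventional $(d+h,r;1]$-disjunct matrices, so its fast decoder comes at a high price for large complexes.

Three questions remain.
The first is the logarithmic gap.
By Proposition~\ref{prop:barrier}, improving our lower bound by an unbounded factor for $d=h\ge r$ would do the same for spherical codes.
The second is the additional factor of at most $O(r)$ that appears when $d$ and $h$ are far apart or $r$ is much larger than $D$.
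The third is whether Theorem~\ref{thm:derand} has an elementary proof that avoids Assumption~\ref{asm:tensor}.

\end{document}
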